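# Posterior Kernel Correlation for Hierarchical Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a hierarchical Dirichlet process, the prior kernel correlation between two groups is unchanged when the random probabilities serve as mixing measures. When they are sampled directly, the posterior correlation is $O(1/n)$. We ask whether the invariance under mixing survives conditioning on the data, and show that it does not. For Gaussian location mixtures, every pair of true finite mixtures, and all but finitely many bandwidths of a Gaussian kernel, the posterior correlation has an almost surely nonzero limit in distribution. The limit is a constant, possibly negative, if the groups share a component, and it is random if they share none. The proof identifies the limiting posterior for any number of groups: it is the Gaussian limit of an oracle finite mixture if and only if some component belongs to all groups. Beyond finite mixtures, every prescribed rate of decay fails for generic mixing measures. For data drawn from the model the correlation vanishes, but in mean no faster than a power of $1/\log n$.

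*Keywords.* Bayesian Nonparametrics, Bernstein–von Mises Theorem, Borrowing of Information, Hierarchical Dirichlet Process, Kernel Correlation.

## 1 Introduction

The hierarchical Dirichlet process (hDP) of Teh et al. (2006) is mostly used as a prior for mixing measures. Given densities $(f_x)_{x\in\mathbb X}$, write $f_P=\int f_x\,dP(x)$. The model for $d$ groups is

$$Y_{i,j}\mid \tilde P_1,\dots,\tilde P_d\overset{\rm ind}{\sim} f_{\tilde P_i},\qquad \tilde P_i\mid\tilde P_0\overset{\rm iid}{\sim}{\rm DP}(c,\tilde P_0),\qquad \tilde P_0\sim{\rm DP}(c_0,H),\tag{1}$$

with $n_i$ observations in group $i$. We write $(\tilde P_1,\dots,\tilde P_d)\sim{\rm hDP}(c,c_0,H)$ and denote the data by $\boldsymbol Y$.

Catalano, Lavenant and Mascari (2025) measure the dependence between two groups by a kernel correlation ${\rm Corr}_k$. Two of their results motivate this work. First, mixing has no effect a priori: both $(\tilde P_1,\tilde P_2)$ and $(f_{\tilde P_1},f_{\tilde P_2})$ have correlation $(1+c)/(1+c+c_0)$. Second, given non-degenerate samples from the $\tilde P_i$ themselves, the posterior correlation is nonnegative and $O((n_1n_2)^{-1/2})$. Together, these facts suggest that

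$$R_n:={\rm Corr}_k\big(f_{\tilde P_1},f_{\tilde P_2}\mid\boldsymbol Y\big)$$

should also vanish quickly. Our aim is to find out whether it does. The simplest case of our results already shows a different behaviour.

**Example 1.** Let $f_x=\mathcal N(x,1)$, and let both groups be sampled from $\mathcal N(0,1)$. Then $R_n\to1$ in probability. To first order, the only uncertainty left is the location of one atom, which the two groups have in common.

Shared locations are one source of lasting dependence. There is a second one, which operates when the groups have no common component. Each group then gives weights of order $n^{-1/2}$ to the components of the other, and these weights remain coupled through $\tilde P_0$.

For hDP mixtures, Nguyen (2016) obtains contraction rates as the number of groups grows, and Catalano et al. (2022) obtain rates for the group densities. Rates do not determine a correlation, which requires the leading terms of posterior second moments. The work closest to ours is Ascolani (2026). For a single Dirichlet process location mixture and a finite true mixture, it shows that each true atom is matched by one posterior atom, with errors and residual mass at most $n^{-1/2+\delta}$ for every $\delta>0$. For the hDP we obtain the exact scale, the limit law and the second moments.

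We borrow several ideas. The comparison of prior masses of competing configurations follows Rousseau and Mengersen (2011) and Ascolani (2026), and the local discrepancy between mixing measures comes from Gassiat and van Handel (2014). Non-Gaussian limits also occur for posteriors at a boundary (Bochkina and Green, 2014) and for maximum likelihood in overfitted mixtures (Le et al., 2026).

### Overview and Organization of the Main Results

Section 2 sets out the notation and assumptions.

Section 3 gives the limiting posterior when each group is a finite mixture. Its form depends on which components belong to the largest number of groups.

Section 4 answers our question for finite mixtures: $R_n$ converges in distribution, and in the Gaussian case its limit is nonzero apart from finitely many bandwidths.

Section 5 treats generic mixing measures and data drawn from the model. All proofs are in the Supplementary Material.

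## 2 Preliminaries on Kernel Correlation and Mixtures

In this section, we recall the index and state the standing assumptions. Observations lie in a Polish space with a $\sigma$-finite reference measure $dy$. The kernel $k$ is bounded, continuous and positive-definite, with reproducing kernel Hilbert space $\mathbb H_k$. For integrable $g,g'$, put

$$\mu_k(g)=\int k(y,\cdot)g(y)\,dy,\qquad \langle g,g'\rangle_k=\langle\mu_k(g),\mu_k(g')\rangle_{\mathbb H_k}.$$

We take $k$ characteristic, so that $\langle g,g\rangle_k>0$ whenever $g\ne0$ and $\int g=0$. For random functions, set

$${\rm Cov}_k(g,g')=\mathbb E\langle g-\mathbb Eg,\;g'-\mathbb Eg'\rangle_k,$$

and define ${\rm Var}_k$ and ${\rm Corr}_k$ accordingly.

Throughout, $c,c_0>0$ are fixed, $n=\sum_in_i\to\infty$, and $n_i/n\to\lambda_i>0$. Let $\mathcal T$ be the space of $C^2$ functions on $\mathbb X$ of the form $x\mapsto\int gf_x$ with $g$ bounded. We assume the following.

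**(A1)** $\mathbb X\subset\mathbb R^p$ is open, and $H$ has a bounded, continuous, positive density $H'$ on $\mathbb X$.

**(A2)** $f_x(y)$ is positive and jointly measurable. For each $x'\in\mathbb X$, the map $x\mapsto f_x$ is Fréchet differentiable from $\mathbb X$ to $L^2(dy/f_{x'})$.

**(A3)** For each finite $S\subset\mathbb X$, the values and gradients on $S$ of an element of $\mathcal T$ can be prescribed arbitrarily. Moreover, some $\psi\in\mathcal T$ vanishes on $S$ and satisfies $\psi\ge\min\{1,{\rm dist}(\cdot,S)^2\}$.

The space $\mathbb X$ may be unbounded, so Gaussian base measures are allowed. By *Gaussian components* we mean $f_x=\mathcal N(x,I_p)$.

**Lemma 1.** *Gaussian components satisfy (A2) and (A3).*

## 3 Limiting Posterior at Finite Mixtures

In this section, the groups are independent i.i.d. samples from $f_i^*=f_{P_i^*}$, where

$$P_i^*=\sum_{h=1}^Kw^*_{ih}\delta_{x_h^*}$$

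and $x_1^*,\dots,x_K^*$ are the distinct atoms present in at least one group. Define

$$S_i=\{h:w^*_{ih}>0\},\qquad m_h=\#\{i:h\in S_i\},\qquad m=\max_hm_h,\qquad M=\{h:m_h=m\}.$$

Thus $M$ indexes the most widely shared components.

Fix balls $B_h$ centred at $x_h^*$, with a common radius at most $1$ and disjoint closures contained in $\mathbb X$. Let $\tilde x_h$ be the heaviest atom of $\sum_{i=1}^d\tilde P_i$ in $B_h$. Put $\tilde w_{ih}=\tilde P_i(\{\tilde x_h\})$ and $\beta_h=\tilde P_0(\{\tilde x_h\})$. With $\tilde\theta=(\tilde x,\tilde w)$ and $\theta^*=(x^*,w^*)$, the local parameter is

$$u=(s,t)=\sqrt n\,(\tilde\theta-\theta^*).$$

Its first-order effect on the density of group $i$ is

$$A_iu=\sum_{h=1}^K\big(t_{ih}f_{x_h^*}+w_{ih}^*\,s_h\cdot\nabla f_{x_h^*}\big).$$

The limit will be supported by the linear space

$$\mathcal V=\Big\{u:\ \sum_{h=1}^K t_{ih}=0\text{ for all }i,\quad t_{ih}=0\text{ whenever }h\notin S_i\cup M\Big\}.$$

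Write $\|\cdot\|_i$ for the norm of $L^2(dy/f_i^*)$. The information $J$ and the score $Z_n\in\mathcal V$ are defined, for $u\in\mathcal V$, by

$$u\cdot Ju=\sum_i\lambda_i\|A_iu\|_i^2,\qquad Z_n\cdot u=\frac1{\sqrt n}\sum_{i,j}\frac{A_iu}{f_i^*}(Y_{i,j}).$$

By (A3), the functions $f_{x_h^*}$ and their first derivatives in $x$ are linearly independent. Hence $J$ is positive-definite, and $Z_n$ converges in distribution to a non-degenerate $Z\sim\mathcal N(0,J)$.

Let $\Delta_M$ be the simplex of probability vectors supported by $M$, with Lebesgue measure $d\beta$ (a unit mass if $|M|=1$). On $\Delta_M\times\mathcal V$ define

$$\pi(d\beta,du)=\prod_{h\in M}\Bigg[\frac{1}{\beta_h\Gamma(c\beta_h)^d}\prod_{i:\,h\in S_i}(w_{ih}^*)^{c\beta_h}\prod_{i:\,h\notin S_i}t_{ih}^{c\beta_h-1}\mathbb 1_{\{t_{ih}>0\}}\Bigg]d\beta\,du.$$

The mass of $\{|u|\le T\}$ is finite and grows polynomially in $T$. We can therefore define, for $z\in\mathcal V$, the probability measure

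$$Q_z(d\beta,du)\propto\exp\big(z\cdot u-\tfrac12u\cdot Ju\big)\,\pi(d\beta,du).$$

Let $C_{il}(z)={\rm Cov}_k(A_iu,A_lu)$ under $Q_z$.

**Theorem 2.** *For every bounded continuous $\varphi$ and all groups $i,l$, in probability,*

$$\mathbb E[\varphi(\beta,u)\mid\boldsymbol Y]-\int\varphi\,dQ_{Z_n}\to0,\qquad n\,{\rm Cov}_k\big(f_{\tilde P_i},f_{\tilde P_l}\mid\boldsymbol Y\big)-C_{il}(Z_n)\to0.$$

Three features can be read from the support of $Q_z$.

- Each group puts mass $o(n^{-1/2})$ outside the $K$ selected atoms.
- The parent $\tilde P_0$ concentrates on the most widely shared components. Every other true component receives vanishing parent weight.
- A group that lacks component $h$ gives it a weight of exact order $n^{-1/2}$ if $h\in M$, and $o(n^{-1/2})$ otherwise.

**Corollary 3.** *The law of $u$ under $Q_z$ is Gaussian if and only if some component belongs to all groups. In that case it is $\mathcal N(J^{-1}z,J^{-1})$.*

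This Gaussian is the Bernstein–von Mises limit for an oracle who knows $K$ and $S_1,\dots,S_d$. Thus one universal component is enough for the hDP mixture to recover the oracle posterior, including for the components that are not universal.

## 4 Kernel Correlation a Posteriori

In this section, we keep the finite true mixtures and study $R_n$. Here and in Section 5, $d=2$. Put

$$R(z)=\frac{C_{12}(z)}{\sqrt{C_{11}(z)C_{22}(z)}}.$$

**Theorem 4.** *$R_n$ converges in distribution to $R(Z)$. If the groups share a component, then $R$ is a constant that does not depend on $c$, $c_0$ or $H$. If $P_1^*=P_2^*$, this constant is strictly positive, and it equals $1$ when $K=1$.*

For unequal groups, the covariance is a sum of terms of both signs. The next result shows that exact cancellation is exceptional.

**Theorem 5.** *Take Gaussian components and $k(y,y')=\exp(-|y-y'|^2/(2\sigma^2))$. For every pair of finitely supported $P_1^*,P_2^*$, and all but finitely many $\sigma>0$,*

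$$R(Z)\ne0\quad\text{almost surely}.$$

*If the groups share no component, then for these $\sigma$ the limit $R(Z)$ is not a constant.*

Suppose that each group has at least two components. If the latent draws from $P_i^*$ were observed, the bound of Catalano, Lavenant and Mascari (2025) would give a correlation $O(1/n)$. Once they are observed with Gaussian noise, the correlation no longer vanishes. It can also change sign.

**Example 2.** In the setting of Theorem 5, take $\mathbb X=\mathbb R$, $P_1^*=\delta_0$ and $P_2^*=(\delta_0+\delta_a)/2$. For each $\sigma$, the limit of $R_n$ is strictly negative for all sufficiently small $a\ne0$.

## 5 Beyond Finite Mixtures

In this section, we consider two notions of typical mixing measures. The first is topological, in the spirit of Freedman (1965). Give $\mathcal P(\mathbb X)^2$ the weak topology, and write $\mathbb P_*$ for the law of independent samples from $f_{P_1^*}$ and $f_{P_2^*}$.

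**Theorem 6.** *For every positive sequence $r_n\to0$, the pairs $(P_1^*,P_2^*)$ such that*

$$\limsup_{n\to\infty}\mathbb P_*(|R_n|>r_n)=1$$

*form a dense $G_\delta$ subset of $\mathcal P(\mathbb X)^2$.*

Atomless pairs with full support also form a dense $G_\delta$. Hence no common rate of decay holds even within that class.

The second notion is given by the prior.

**Theorem 7.** *Take Gaussian components, and let the data be generated by (1). Then $R_n\to0$ in probability. However, for every $\delta>0$,*

$$\liminf_{n\to\infty}\,(\log n)^{c_0}\,\mathbb P(R_n>1-\delta)>0.$$

*In particular, $\mathbb E|R_n|$ is eventually at least a positive multiple of $(\log n)^{-c_0}$.*

## 6 Discussion

An hDP and its mixture have the same prior kernel correlation, but their posterior correlations can behave very differently. At finite mixtures, the borrowing of information is of the same order as the posterior uncertainty. When the groups share a component, its limiting strength does not depend on the hyperparameters, so calibrating the prior correlation does not control it.

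Theorem 2 is pointwise in the true mixtures and comes with no rate. Some errors in its proof are only logarithmically small, so the limit may be approached slowly. Assumption (A3) excludes Gaussian components with unknown scales. We have also not determined the typical size of $R_n$ under the model, since Theorem 7 bounds only its tail probabilities and its mean from below.

---

# Supplementary Material

Section SM1 studies the prior $\Pi$ near a finite mixture, and Section SM2 proves the statements of the main text. The letter $C$ denotes a positive constant that may change between lines.

Let $B_0=\mathbb X\setminus\bigcup_{h\ge1}B_h$, and set $w_{i0}^*=0$ and $m_0=0$. In Section SM1, sums and products over $h\notin S_i$ or $h\notin M$ include $h=0$. For small $\varepsilon$, put $L=\log(1/\varepsilon)$ and

$$v(\varepsilon)=\varepsilon^\kappa L^{-\kappa'},\qquad \kappa=pK+\sum_i(|S_i|-1)+c(d-m),\qquad \kappa'=c_0+\sum_{h\notin M}m_h.$$

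We use two elementary facts. For any probability vector $(b_0,\dots,b_K)$,

$$\prod_i\prod_{h\notin S_i}\varepsilon^{cb_h}=\varepsilon^{c(d-m)}\exp\Big(-cL\sum_{h\notin M}(m-m_h)b_h\Big).\tag{SM1}$$

In the stick-breaking construction with concentration $a$, the number of sticks needed to leave mass at most $\delta$ is distributed as $1+{\rm Poisson}(a\log(1/\delta))$.

## SM1 Prior Mass Near a Finite Mixture

We first show that an hDP concentrated near a point is typically dominated by one common atom.

**Lemma SM1.** *Fix $a_0>0$, $r\le d$, and a law $H_0$ on $\mathbb R^p$ with bounded density and bounded support. Let $(G_1,\dots,G_r)\sim{\rm hDP}(a,a_0,H_0)$. Let $X$ be the heaviest atom of $G_1$, and put $U=\max_i(1-G_i(\{X\}))$. Let $E_\varepsilon$ be the event that $|\int x\,dG_i|\le\varepsilon$ and $\int|x|^2dG_i\le\varepsilon$ for all $i$. Then, uniformly in $a\in(0,c]$ and $\varepsilon<1/2$,*

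$$\mathbb P(E_\varepsilon)\le C\varepsilon^p(aL)^{-a_0},\qquad \mathbb P(E_\varepsilon,\,U>\varepsilon)\le C\varepsilon^p(aL)^{-a_0}L^{-1}.$$

*Proof.* Condition on all weights, so that the locations are i.i.d. from $H_0$. Put $q=G_1(\{X\})$.

For a group attaining $U$, the atoms other than $X$ contribute $UW$ to the second moment, where $W$ is a convex combination of their squared norms. Convexity gives $\mathbb EW^{-1/4}\le\int|x|^{-1/2}dH_0<\infty$. Thus $UW\le\varepsilon$ has probability at most $C(\varepsilon/U)^{1/4}$. Given these other locations, the constraint on the mean of $G_1$ confines $X$ to a ball of radius $\varepsilon/q$. Hence

$$\mathbb P(E_\varepsilon\mid\text{weights})\le C(\varepsilon/q)^p\min\{1,(\varepsilon/U)^{1/4}\}.\tag{SM2}$$

If $N$ sticks of $G_1$ cover half its mass, then $q\ge1/(2N)$. Therefore $\mathbb Eq^{-p}\le C$, and $\{U\ge1/2\}$ contributes at most $C\varepsilon^{p+1/4}$. This is within both claimed bounds.

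On $\{U<1/2\}$ we have $q>1/2$. For $\xi<1/2$, the event $\{U\le\xi\}$ says that one atom, necessarily unique, has mass at least $1-\xi$ in every group. The parent weights have intensity $a_0\beta^{-1}(1-\beta)^{a_0-1}d\beta$. With $b=1-\beta$, this gives

$$\mathbb P(U\le\xi)=a_0\int_0^1\frac{b^{a_0-1}}{1-b}F_b(\xi)^r\,db,\tag{SM3}$$

where $F_b$ is the ${\rm Beta}(ab,a(1-b))$ distribution function.

Since $\Gamma(z)\asymp1/z$ on $(0,c]$, we have $F_b'(\xi)\le Cab(1-b)\xi^{ab-1}$. So on $(0,1/2)$ the density of $U$ is at most

$$C\int_0^1ab^{a_0}\xi^{ab-1}db\le\frac{Ca^{-a_0}}{\xi\,\log^{1+a_0}(1/\xi)}.$$

It follows that $\mathbb P(U\le\varepsilon)\le C(aL)^{-a_0}$, and that

$$\mathbb E\big[(\varepsilon/U)^{1/4};\,\varepsilon<U<\tfrac12\big]\le Ca^{-a_0}\int_{\log2}^Le^{-(L-\ell)/4}\ell^{-1-a_0}d\ell\le Ca^{-a_0}L^{-1-a_0}.$$

Inserting these bounds in (SM2) proves the lemma. ∎

Define the discrepancy

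$$D=\sum_{i=1}^d\Bigg[\sum_{h=0}^K|\tilde P_i(B_h)-w_{ih}^*|+\sum_{h=1}^K\Big(\Big|\int_{B_h}(x-x_h^*)\,d\tilde P_i\Big|+\int_{B_h}|x-x_h^*|^2d\tilde P_i\Big)\Bigg].$$

**Lemma SM2.** *There is a constant $C_1$ such that, for all small $\varepsilon$,*

$$\Pi(D\le\varepsilon)\le Cv(\varepsilon),\qquad \Pi\big(D\le\varepsilon,\ |\tilde\theta-\theta^*|>C_1\varepsilon\big)\le Cv(\varepsilon)/L.$$

*Proof.* Put $a_h=c_0H(B_h)>0$ and $b_h=\tilde P_0(B_h)$, so that $b\sim{\rm Dir}(a_0,\dots,a_K)$. By the self-similarity of the Dirichlet process, the following objects are independent given $b$:

- for each $i$, the vector $(\tilde P_i(B_h))_h$, which is ${\rm Dir}(cb_0,\dots,cb_K)$;
- for each $h$, the normalized restrictions $(\tilde P_i(\cdot\mid B_h))_i$, which are ${\rm hDP}(cb_h,a_h,H(\cdot\mid B_h))$.

Eliminate one coordinate in $S_i$ from the Dirichlet density and integrate the others. This gives

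$$\Pi\Big(\max_h|\tilde P_i(B_h)-w_{ih}^*|\le\varepsilon\,\Big|\,b\Big)\le C\varepsilon^{|S_i|-1}\prod_{h\in S_i}b_h\prod_{h\notin S_i}\varepsilon^{cb_h}.$$

On $\{D\le\varepsilon\}$, for each $h\ge1$, the restrictions of the $m_h$ groups containing $h$ satisfy $E_{C\varepsilon}$ after centring at $x_h^*$. By Lemma SM1, this has conditional probability at most $C\varepsilon^p(b_hL)^{-a_h}$. Multiplying these bounds, integrating over $b$ and using (SM1), we obtain

$$\Pi(D\le\varepsilon)\le C\varepsilon^\kappa L^{-(c_0-a_0)}\int b_0^{a_0-1}\prod_{h\ge1}b_h^{m_h-1}\exp\Big(-cL\sum_{h\notin M}(m-m_h)b_h\Big)db.$$

Eliminate a coordinate in $M$, and bound the factors with $h\in M$ by $1$. The integral is then at most $CL^{-a_0-\sum_{h\notin M}m_h}$, which proves the first claim.

If $U>C\varepsilon$ in some ball, Lemma SM1 supplies an extra factor $1/L$. Otherwise, each ball contains an atom whose mass is $w_{ih}^*+O(\varepsilon)$ in every group. For small $\varepsilon$ this atom is $\tilde x_h$, and the first-moment term of $D$ gives $|\tilde x_h-x_h^*|=O(\varepsilon)$. This proves the second claim. ∎

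**Lemma SM3.** *Let $\varepsilon=n^{-1/2}$. There is $C_*>0$ such that, for every continuous $\varphi$ with compact support,*

$$v(\varepsilon)^{-1}\int\varphi(\beta,u)\,d\Pi\to C_*\int\varphi\,d\pi.$$

*Moreover, for all $T,\eta>0$ there is a compact $\mathcal K\subset\mathbb X$ such that, for large $n$,*

$$\Pi\Big(|u|\le T,\ \max_{1\le i\le d}\tilde P_i(\mathcal K^c)>\varepsilon^3\Big)\le\eta\,v(\varepsilon).$$

*Proof.* Ordered $K$-tuples of distinct atoms of $\tilde P_0$ have intensity

$$c_0^K\,\beta_0^{c_0-1}\prod_{h=1}^K\beta_h^{-1}\,d\beta_h\,H(dx_h),\qquad\beta_0=1-\sum_{h\ge1}\beta_h,\tag{SM4}$$

and the normalized remainder is an independent ${\rm DP}(c_0,H)$. This is the classical formula of Watterson (1976). It follows by dividing the density of the first $K$ stick-breaking weights by the probability that a given tuple comes first in size-biased order.

Given the tuple,

$$\tilde P_i=\sum_{h\ge1}w_{ih}\delta_{x_h}+w_{i0}G_i.$$

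Here the vectors $w_i\sim{\rm Dir}(c\beta_0,\dots,c\beta_K)$ are independent of each other and of $(G_i)_i\sim{\rm hDP}(c\beta_0,c_0,H)$. For large $n$, a tuple with $|(x,w)-\theta^*|\le T\varepsilon$ must be $(\tilde x_1,\dots,\tilde x_K)$, since all other atoms have total mass $O(\varepsilon)$ in each group. Hence (SM4) describes $\Pi$ exactly on $\{|u|\le T\}$.

We now change variables. Eliminate one weight in each $S_i$, and put $x_h=x_h^*+\varepsilon s_h$ and $w_{ih}=w_{ih}^*+\varepsilon t_{ih}$. Let $\nu_a(dt)=t^{a-1}dt/\Gamma(a)$ on $(0,\infty)$, with $\nu_0=\delta_0$. For $h\notin S_i$, the Dirichlet factor of $w_{ih}$ becomes $\varepsilon^{c\beta_h}\nu_{c\beta_h}(dt_{ih})$. Also put

$$\beta_h=\gamma_h/L\quad(h\notin M),\qquad \beta_h=\Big(1-\sum_{g\notin M}\gamma_g/L\Big)\beta_h'\quad(h\in M),$$

with $\beta'\in\Delta_M$. By (SM1), the measure divided by $v(\varepsilon)$ becomes

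$$W_n\,\gamma_0^{c_0-1}\prod_{h\notin M,\,h\ge1}\gamma_h^{m_h-1}\;e^{-c\sum_{h\notin M}(m-m_h)\gamma_h}\,d\gamma\,d\beta'\,ds\,dt'\prod_i\prod_{h\notin S_i}\nu_{c\beta_h}(dt_{ih}).\tag{SM5}$$

Here $t'$ collects the free coordinates $t_{ih}$ with $h\in S_i$. The factor $W_n$ is zero unless $\sum_g\gamma_g<L$, in which case

$$W_n=c_0^K\Gamma(c)^d\Big(1-\frac{\sum_g\gamma_g}{L}\Big)^{|M|-1}\prod_{h\in M}\beta_h^{m-1}\prod_{h=1}^K\frac{H'(x_h)\prod_{i:h\in S_i}w_{ih}^{c\beta_h-1}}{(\beta_h\Gamma(c\beta_h))^{m_h}}.$$

This factor is uniformly bounded on $\{|u|\le T\}$. For fixed $(\gamma,\beta')$ it converges there uniformly to a positive constant times

$$\prod_{h\in M}(\beta_h')^{-1}\Gamma(c\beta_h')^{-m}\prod_{i:h\in S_i}(w_{ih}^*)^{c\beta_h'}.$$

Since $\nu_a([0,\xi])=\xi^a/\Gamma(1+a)$, the measures $\nu_a$ are vaguely continuous in $a\in[0,c]$ and uniformly bounded on bounded sets. In particular, $\nu_{c\beta_h}\to\delta_0$ for $h\notin M$. Dominated convergence in $(\gamma,\beta')$ proves the first claim.

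For the second, let $\mathcal K$ contain $B_1,\dots,B_K$. The stick-breaking atoms of $G_i$ have marginal law $H$ and are independent of its sticks. Counting the sticks needed to leave mass $\varepsilon^3$ gives

$$\mathbb P\big(G_i(\mathcal K^c)>\varepsilon^3\mid\beta\big)\le(1+3c\gamma_0)H(\mathcal K^c).$$

The integral of $1+3c\gamma_0$ against (SM5) over $\{|u|\le T\}$ is bounded in $n$. It remains to take $H(\mathcal K^c)$ small. ∎

The last lemma is a version of the inequality of Gassiat and van Handel (2014) that uses finitely many test functions. Nonnegative functions vanishing on the true support play the same role in sparse recovery (de Castro and Gamboa, 2012).

**Lemma SM4.** *There are bounded functions $g_1,\dots,g_N$ such that*

$$D\le C\sum_{i,l}\Big|\int g_l\,(f_{\tilde P_i}-f_i^*)\Big|.$$

*Proof.* Take $\psi$ from (A3), with $S=\{x_1^*,\dots,x_K^*\}$. Then $\int\psi\,d\tilde P_i=\int\psi\,d(\tilde P_i-P_i^*)$ controls $\tilde P_i(B_0)$ and the second-moment terms of $D$.

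The remaining terms are controlled by the quantities $|\int\chi\,d(\tilde P_i-P_i^*)|$, where $\chi$ is $\mathbb 1_{B_h}$ or a coordinate of $(x-x_h^*)\mathbb 1_{B_h}$. Choose $\psi_\chi\in\mathcal T$ with the same values and gradients on $S$ as $\chi$. Taylor's formula and boundedness give $|\chi-\psi_\chi|\le C\psi$. Take as $g_l$ the functions representing $\psi$ and the $\psi_\chi$. ∎

## SM2 Proofs of the Statements

### Proof of Lemma 1

The ratio $f_x/f_{x'}=\exp\{(x-x')\cdot(y-x')-|x-x'|^2/2\}$ is smooth in $x$ as an element of $L^2(f_{x'}dy)$. This gives (A2).

If $\nu$ is a compactly supported complex measure, then $g(y)=\int e^{\mathrm i\omega\cdot y+|\omega|^2/2}d\nu(\omega)$ is bounded and $\int gf_x=\int e^{\mathrm i\omega\cdot x}d\nu(\omega)$. So $\mathcal T$ contains the algebra of real functions of the latter form. This algebra includes the trigonometric polynomials, which interpolate values and gradients. It also includes $C\prod_{x'\in S}(1-\chi(x-x'))$, where $\chi$ is the characteristic function of the uniform law on the unit ball. Since $1-\chi(x)\ge C^{-1}\min\{1,|x|^2\}$, (A3) follows. ∎

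### Proof of Theorem 2

Let $\varepsilon=n^{-1/2}$. Write $\Lambda_n$ for the likelihood ratio of a parameter value against the truth, and $\mathbb E_*$ for expectation under the truth.

*Step 1: tails.* With the functions of Lemma SM4, define the bounded map $\Phi(y)=(k(y,\cdot),g_1(y),\dots,g_N(y))$ into $\mathbb H_k\oplus\mathbb R^N$. Put

$$\rho=\sum_i\Big\|\int\Phi\,(f_{\tilde P_i}-f_i^*)\Big\|,$$

so that $D\le C\rho$. For fixed $B$, let $\Omega_n$ be the event that $|Z_n|\le B$ and that, in each group, the empirical mean of $\Phi$ is within $B\varepsilon$ of $\int\Phi f_i^*$. By Chebyshev's inequality, its true probability is at least $1-C/B^2$. It therefore suffices to work on $\Omega_n$, with constants depending on $B$.

Hoeffding's inequality in Hilbert spaces (Pinelis, 1994) states that the mean of $n$ independent centred vectors of norm at most $b$ exceeds $\xi$ in norm with probability at most $2e^{-n\xi^2/(2b^2)}$. Now $\mathbb E_*[\Lambda_n\mathbb 1_{\Omega_n}]$ is the probability of $\Omega_n$ under the parameter value in question. Hence

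$$\mathbb E_*[\Lambda_n\mathbb 1_{\Omega_n}]\le Ce^{-n\rho^2/C}.$$

Next, $\Pi(\rho\le j\varepsilon)\le Cj^{\kappa+1}v(\varepsilon)$ for all $j\ge1$. When $j\varepsilon$ is below a small constant, this follows from Lemma SM2 and the form of $v$. Otherwise the right-hand side can be taken larger than $1$. Lemma SM2 also provides $C_2$ such that $\Pi(\rho\le T\varepsilon/C_2,\,|u|>T)=o(v(\varepsilon))$ for each fixed $T$.

By Fubini's theorem and summation over the shells $(j-1)\varepsilon<\rho\le j\varepsilon$,

$$\limsup_n\frac1{v(\varepsilon)}\mathbb E_*\Big[\mathbb 1_{\Omega_n}\int_{|u|>T}(1+n\rho^2)\Lambda_n\,d\Pi\Big]\le C\sum_{j\ge T/C_2}j^{\kappa+3}e^{-(j-1)^2/C}.\tag{SM6}$$

The right-hand side tends to zero as $T\to\infty$.

*Step 2: local likelihood.* Fix $T$ and $\eta$, and take $\mathcal K$ from Lemma SM3. Since $\pi$ is supported by $\Delta_M\times\mathcal V$, there is a sequence $\delta_n\to0$ such that

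$$\mathcal E_n=\Big\{|u|\le T,\ {\rm dist}(u,\mathcal V)\le\delta_n,\ \max_i\tilde P_i(\mathcal K^c)\le\varepsilon^3\Big\}$$

covers $\{|u|\le T\}$ up to prior mass $(\eta+o(1))v(\varepsilon)$. Let $\bar u$ be the projection of $u$ on $\mathcal V$, and put $e_z(u)=\exp(z\cdot\bar u-\bar u\cdot J\bar u/2)$. We claim that

$$\sup_{\mathcal E_n}\ \mathbb E_*\big[\mathbb 1_{\Omega_n}|\Lambda_n-e_{Z_n}(u)|\big]\to0.\tag{SM7}$$

It is enough to consider sequences of parameter values in $\mathcal E_n$ with $u_n\to u\in\mathcal V$. Moving the mass outside $\mathcal K$ to a point of $\mathcal K$ changes $\Lambda_n$ by $O(n\varepsilon^3)=o(1)$ in $L^1$. The mass outside the selected atoms is $-\varepsilon\sum_{h\ge1}t_{ih}=o(\varepsilon)$, and $\sup_{x\in\mathcal K}\|f_x\|_i<\infty$. Thus (A2) gives

$$\big\|\sqrt n(f_{\tilde P_i}-f_i^*)-A_iu\big\|_i\to0.$$

Consequently $\sqrt n\big(\sqrt{f_{\tilde P_i}}-\sqrt{f_i^*}\big)\to A_iu/(2\sqrt{f_i^*})$ in $L^2(dy)$. This is differentiability in quadratic mean along the sequence. By van der Vaart and Wellner (1996, Lemma 3.10.11), it implies

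$$\log\Lambda_n=Z_n\cdot u-\tfrac12u\cdot Ju+o_P(1).$$

The variables $\Lambda_n$ are nonnegative, have mean one, and converge in law to a variable of mean one. They are therefore uniformly integrable. Since $e_{Z_n}(u_n)$ is bounded on $\Omega_n$, (SM7) follows.

*Step 3: limit law.* Let $\varphi$ be continuous and supported in $\{|u|\le T\}$. The convergence in Lemma SM3, applied to $\varphi e_z$, is uniform over $|z|\le B$ by equicontinuity. Combine it with (SM7). The complement of $\mathcal E_n$ contributes $O(\eta v(\varepsilon))$ in expectation, and $\eta$ is arbitrary. Hence

$$v(\varepsilon)^{-1}\int\varphi\Lambda_n\,d\Pi=C_*\int\varphi\,e_{Z_n}\,d\pi+o_P(1).\tag{SM8}$$

By (SM6) and the Gaussian decay of $e_z$, this extends to bounded continuous $\varphi$. The function $z\mapsto\int e_z\,d\pi$ is positive and continuous. Dividing by the case $\varphi=1$ proves the first assertion.

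*Step 4: moments.* Put $\xi_i=\sqrt n\,\mu_k(f_{\tilde P_i}-f_i^*)$. Since $\mu_k$ is bounded on $L^1$, uniformly on $\{|u|\le T\}$,

$$\|\xi_i-\mu_k(A_iu)\|\le C\Big|\sum_{h\ge1}t_{ih}\Big|+o(1).$$

The sum is a continuous function of $u$ that vanishes on $\mathcal V$. So (SM8) gives the limits of the posterior means of $\xi_i$ and $\langle\xi_i,\xi_l\rangle$, after multiplication by a continuous cutoff in $u$. Since $\|\xi_i\|^2\le n\rho^2$, (SM6) allows the cutoff to be removed. This proves the second assertion. ∎

### Proof of Corollary 3

If $m=d$, then $M\subset S_i$ for every $i$, and the density of $\pi$ does not involve $u$. If $m<d$, some group $i$ lacks some $h\in M$. Then $t_{ih}$ is positive and has a density under $Q_z$, so it is not Gaussian. ∎

### Proof of Theorem 4

The functions $C_{il}$ are continuous. Moreover $C_{ii}>0$, because $u$ has a density on $\mathcal V$ and $\mu_k\circ A_i$ is not zero on $\mathcal V$. Theorem 2 and the continuous mapping theorem give the convergence.

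We now isolate the coordinates that link the groups. If the groups share a component, let $\ell=(s_h)_{h\in S_1\cap S_2}$. Otherwise let $\ell=(t_1,\dots,t_K)$, where $t_h=t_{ih}$ for the unique group $i$ that lacks $h$.

Let $\mathcal N_i$ be spanned by the differences $f_{x_h^*}-f_{x_g^*}$ with $h,g\in S_i$, and by the first derivatives of $f_x$ at the unshared atoms of group $i$. Decompose orthogonally in $L^2(dy/f_i^*)$:

$$A_iu=\eta_i+\Psi_i\ell,\qquad\eta_i\in\mathcal N_i,\quad\Psi_i\ell\perp\mathcal N_i.$$

The second term depends only on $\ell$, since $A_iu\in\mathcal N_i$ when $\ell=0$. The map $u\mapsto(\eta_1,\eta_2,\ell)$ is injective, and hence bijective by counting dimensions. Also,

$$u\cdot Ju=\sum_i\lambda_i\big(\|\eta_i\|_i^2+\|\Psi_i\ell\|_i^2\big),$$

and the density of $\pi$ involves $u$ only through $\ell$. Thus $\eta_1,\eta_2,\ell$ are independent under $Q_z$. With $(\mathbf e_a)$ the coordinate basis,

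$$C_{12}(z)=\sum_{a,b}{\rm Cov}_{Q_z}(\ell_a,\ell_b)\,\langle\Psi_1\mathbf e_a,\Psi_2\mathbf e_b\rangle_k.\tag{SM9}$$

If the groups share a component, the covariance of $u$ is $J^{-1}$, which is free of $z,c,c_0,H$. If $P_1^*=P_2^*$, then $\Psi_1=\Psi_2$ is injective, so $C_{12}={\rm Var}_k(\Psi_1\ell)>0$. If also $K=1$, then $A_1=A_2$ on $\mathcal V$ and $R=1$. ∎

### Proof of Theorem 5

Put $\alpha=1/(2\sigma^2+4)\in(0,1/4)$. A Gaussian integral gives

$$\langle f_x,f_{x'}\rangle_k=\Big(\frac{\sigma^2}{\sigma^2+2}\Big)^{p/2}e^{-\alpha|x-x'|^2}.\tag{SM10}$$

We drop the positive prefactor. The inner products among the $f_x$ and their first derivatives are then entire functions of $\alpha$. At distinct points they tend to zero as $\alpha\to+\infty$. At a common point, the function–function, function–gradient and gradient–gradient products are $1$, $0$ and $2\alpha I_p$. Neither $Q_z$ nor $\Psi_i$ depends on $\alpha$.

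*Case 1: a shared component.* At a shared atom $h$, the gradient term in $\Psi_i\ell$ is $w_{ih}^*s_h\cdot\nabla f_{x_h^*}$, because $\mathcal N_i$ contains no gradient at that atom. So the entire function given by (SM9) equals

$$2\alpha\sum_{h\in S_1\cap S_2}w_{1h}^*w_{2h}^*\,{\rm tr\,Cov}_{Q_z}(s_h)+O(1)\qquad(\alpha\to+\infty).$$

It is not identically zero, so it has finitely many zeros in $[0,1/4]$.

*Case 2: no shared component.* Write $\Psi_1\ell=\sum_{h\in S_2}t_h\psi_h$ and $\Psi_2\ell=\sum_{g\in S_1}t_g\psi_g$. Put $q_{hg}=\langle\psi_h,\psi_g\rangle_k$ for $h\in S_2$ and $g\in S_1$. We have

$$\psi_h=f_{x_h^*}-\sum_{g\in S_1}\big(a_{hg}f_{x_g^*}+b_{hg}\cdot\nabla f_{x_g^*}\big),$$

where $\sum_ga_{hg}=1$ because $\int\psi_h=0$. The symmetric formula holds for $\psi_g$. As $\alpha\to+\infty$, we get $q_{hg}\to-a_{hg}-a_{gh}$, and hence $\sum_{h,g}q_{hg}\to-K$. Thus, apart from finitely many $\sigma$, some $q_{hg}$ is nonzero. Fix such a $\sigma$ and such a pair $(h_0,g_0)$.

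Under $Q_z$, the law of $(\beta,t_1,\dots,t_K)$ is proportional to

$$e^{\zeta\cdot t-t\cdot J't/2}\prod_{h=1}^K\frac{(w_h^*)^{c\beta_h}}{\Gamma(1+c\beta_h)}\,\nu_{c\beta_h}(dt_h)\,d\beta.$$

Here $w_h^*$ is the positive true weight of atom $h$, the matrix $J'$ is positive-definite, and $\zeta$ is a surjective linear function of $z$. Therefore

$$C_{12}=\sum_{h\in S_2,\,g\in S_1}q_{hg}\,{\rm Cov}(t_h,t_g)$$

is real-analytic in $\zeta\in\mathbb R^K$. Since $\zeta(Z)$ has a density, it suffices to show that this function is not identically zero.

Take $\zeta=-\tau\omega$ with $\omega\in(0,\infty)^K$, and let $\tau\to\infty$. Rescaling $t$ by $\tau$ produces the factor $\tau^{-c}$, which is free of $\beta$. By monotone convergence, $(\beta,\tau t)$ converges, with all its moments, to the following law. The vector $\beta$ has density proportional to

$$\prod_h\frac{(w_h^*/\omega_h)^{c\beta_h}}{\Gamma(1+c\beta_h)},$$

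and given $\beta$ the other coordinates are independent gamma variables with shapes $c\beta_h$ and rates $\omega_h$. Hence

$$\tau^2C_{12}\to c^2\sum_{h\in S_2,\,g\in S_1}q_{hg}\frac{{\rm Cov}_\omega(\beta_h,\beta_g)}{\omega_h\omega_g}.\tag{SM11}$$

Now set $\omega_{h_0}=\omega_{g_0}=\delta$ and all other $\omega_h=1$. The density of $\beta$ is proportional to a fixed positive continuous function on the closed simplex times $\delta^{c(1-\beta_{h_0}-\beta_{g_0})}$. As $\delta\to0$, its law converges to one with a positive density on the edge $\beta_{h_0}+\beta_{g_0}=1$. So $\delta^2$ times the right-hand side of (SM11) tends to

$$-c^2q_{h_0g_0}{\rm Var}(\beta_{h_0})\ne0,$$

all other terms being $O(\delta)$. This proves that $R(Z)\ne0$ almost surely.

Finally, $C_{12}\to0$ along $\zeta=-\tau\omega$, while $C_{ii}\ge{\rm Var}_k(\eta_i)$, a positive constant. Thus the continuous function $R$ is not constant. Since $Z$ has full support, $R(Z)$ is not constant either. ∎

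### Details for Example 2

Write $f^{(j)}=\partial_x^jf_x|_{x=0}$. Here $\ell$ is scalar and $\Psi_1=f^{(1)}$. The function $\Psi_2$ is the residual of $f^{(1)}/2$ after projection on $\mathcal N_2={\rm span}\{\partial_af_a,\ f_a-f_0\}$. In $L^2(dy/f_0)$,

$$f^{(1)}+\partial_af_a-\frac2a(f_a-f_0)=\frac{a^2}6f^{(3)}+O(a^3).$$

As $a\to0$, the plane $\mathcal N_2$ tends to ${\rm span}\{f^{(1)},f^{(2)}\}$. The inner products of $L^2(dy/f_2^*)$ tend to those of $L^2(dy/f_0)$, by dominated convergence and $f_2^*\ge f_0/2$. In the latter space the $f^{(j)}$ are orthogonal, so $\Psi_2=a^2f^{(3)}/12+o(a^2)$. By (SM10), $\langle f^{(1)},f^{(3)}\rangle_k$ is a positive multiple of $-12\alpha^2$. Hence (SM9) is negative for small $a\neq0$. ∎

### Proof of Theorem 6

Fix a finite support common to both groups, with all weights positive. The matrix $J$ is real-analytic in the weights, since its defining integrals extend holomorphically to weights with positive real parts. Hence $C_{12}$ is real-analytic in the weights. By Theorem 4 it is positive when the two weight vectors agree, so it is nonzero for a dense set of weights. Finitely supported pairs for which $R_n$ tends to a nonzero constant are therefore dense in $\mathcal P(\mathbb X)^2$.

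By (A2), $x\mapsto f_x$ is continuous into $L^1$. Skorokhod's representation then shows that $P\mapsto f_P$ is continuous from the weak topology to $L^1$. So, for fixed $n$, $\mathbb P_*(|R_n|>r_n)$ is continuous in $(P_1^*,P_2^*)$. The sets

$$O_j=\bigcup_{n\ge j}\big\{(P_1^*,P_2^*):\mathbb P_*(|R_n|>r_n)>1-1/j\big\}$$

are thus open, and they contain the dense family above. Their intersection is the set in the statement, and it is dense by Baire's theorem. ∎

### Proof of Theorem 7

*Step 1: linear functionals.* For bounded $g_1,g_2$, put

$$\vartheta=\sum_i\int g_if_{\tilde P_i},\qquad V=\sum_i\lambda_i^{-1}{\rm Var}\big(g_i(Y_{i,1})\mid\tilde P_i\big).$$

We claim that

$$\mathbb E\,\big|\,n{\rm Var}(\vartheta\mid\boldsymbol Y)-\mathbb E[V\mid\boldsymbol Y]\,\big|\to0.\tag{SM12}$$

The posterior mean has no larger quadratic Bayes risk than the sum of the empirical means of the $g_i$. Hence $\limsup_n n\,\mathbb E{\rm Var}(\vartheta\mid\boldsymbol Y)\le\mathbb EV$. It remains to show that the negative part of the difference in (SM12) vanishes in mean.

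Order the atoms $X_1,X_2,\dots$ by their parent weights. Let $\mathcal G_N$ be generated by $\tilde P_0$ and the group weights of all atoms after the $N$th. Given $\mathcal G_N$, the groups are independent finite-dimensional models. Each is linear and identifiable in its remaining weights, has nonsingular information, and carries a rescaled Dirichlet prior. Uniformly consistent tests exist because these weights are determined linearly by finitely many bounded moments.

The parametric Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) therefore applies. It shows that the law of $\sqrt n\vartheta$ given $(\boldsymbol Y,\mathcal G_N)$, suitably centred, converges in probability to $\mathcal N(0,V_N)$. Here $V_N$ is defined like $V$, with each $g_i$ replaced by its projection in $L^2(f_{\tilde P_i}dy)$ on the span of the scores $(f_{X_j}-f_{X_1})/f_{\tilde P_i}$, $j\le N$. Variance is lower semicontinuous under weak convergence and $V_N$ is bounded, so

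$$\mathbb E\big(V_N-n{\rm Var}(\vartheta\mid\boldsymbol Y,\mathcal G_N)\big)_+\to0.$$

The law of total variance and Jensen's inequality now give

$$\limsup_n\mathbb E\big(\mathbb E[V\mid\boldsymbol Y]-n{\rm Var}(\vartheta\mid\boldsymbol Y)\big)_+\le\mathbb E(V-V_N).$$

Suppose $g\in L^2(f_{\tilde P_i}dy)$ is orthogonal to all the scores. Since $g\in L^2(f_{X_1}dy)$, the function $x\mapsto\int gf_x$ is real-analytic on $\mathbb R^p$. It is constant on the atoms, which are almost surely dense in $\mathbb X$. It is therefore constant, and completeness of the Gaussian family makes $g$ constant. Thus $V_N\uparrow V$, which proves (SM12).

*Step 2: the correlation.* The pairs $(g_1,g_2)$ and $(g_1,-g_2)$ have the same $V$. Hence (SM12) gives

$$n\,{\rm Cov}\Big(\int g_1f_{\tilde P_1},\int g_2f_{\tilde P_2}\,\Big|\,\boldsymbol Y\Big)\to0\quad\text{in }L^1.$$

The kernel covariance is the sum of these covariances over $g_1=g_2=e_l$, for an orthonormal basis $(e_l)$ of $\mathbb H_k$. By Cauchy–Schwarz and the risk comparison in Step 1, $n$ times the $l$th term has $L^1$ norm at most $C\,\mathbb Ee_l(Y_{1,1})^2$. These bounds are summable because $\sum_le_l(y)^2=k(y,y)$. Thus $n\,{\rm Cov}_k(f_{\tilde P_1},f_{\tilde P_2}\mid\boldsymbol Y)\to0$ in $L^1$.

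For the denominator, apply (SM12) with $g_i$ a nonconstant unit vector of $\mathbb H_k$ and the other function equal to zero. Then $V>0$ almost surely, and

$$n\,{\rm Var}_k(f_{\tilde P_i}\mid\boldsymbol Y)\ge\mathbb E[V\mid\boldsymbol Y]+o_P(1).$$

The conditional Markov inequality gives $\mathbb P(\mathbb E[V\mid\boldsymbol Y]<\xi^2)\le\mathbb P(V<\xi)+\xi$. So the scaled variances are bounded away from zero in probability, and $R_n\to0$.

*Step 3: the lower bound.* Let $F_n$ be the event that one atom has mass at least $1-n^{-2}$ in both groups. Formula (SM3) involves only the weights, so it applies with $a=c$, $a_0=c_0$ and $r=2$. For $b\le1/2$ we have $F_b(\xi)\ge C^{-1}\xi^{cb}$. Restricting the integral to $b\le1/\log n$ gives

$$\mathbb P(F_n)\ge C^{-1}(\log n)^{-c_0}.$$

Given $F_n$, the location $X$ of this atom has law $H$. The data are then within total variation $1/n$ of two samples from $f_X$. For each fixed $X$, Theorem 4 gives $R_n\to1$ in probability under such samples. By dominated convergence, $\mathbb P(R_n>1-\delta\mid F_n)\to1$, which completes the proof. ∎
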